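\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RK}{[0,\infty)^K}
\newcommand{\I}{\mathbb{I}}
\newcommand{\y}{\mathbf{y}}

\begin{document}

\title{\bf Optional Stopping Gives All Monotone Maximal Inequalities for Non-negative Super-martingales in a Common Filtration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider $K$ non-negative super-martingales which share a filtration and are otherwise arbitrarily dependent. We show that the best upper bound, in terms of the initial means, on the expectation of any non-negative increasing function of their suprema follows from optional stopping, with a separate randomized time for each process. The worst-case probability of an increasing event is then the value of a deterministic selling problem. We draw two consequences. First, for unit initial means, a union of $J$ symmetric increasing events, each of worst-case probability at most $\alpha$, has probability at most $(\ln J+\ln\ln J+1+o(1))\alpha$. For unrestricted $K$, this factor is optimal to within an additive $1+o(1)$. Second, the optimal correction to Simes' test for the suprema is $\psi+\ln\psi+O(\ln\ln\psi)$, where $\psi=\ln\ln K$. The leading term was known, but the coefficient of $\ln\psi$ was only known to lie between $1$ and $2$.
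\end{abstract}

\section{Introduction}

Optional stopping turns a non-negative super-martingale into a bound that holds at all times, namely Ville's inequality \cite{Ville}. Chen \cite{Chen} used this route to obtain time-uniform forms of the classical exponential inequalities, and showed that the bound is exact for continuous martingales converging to zero. Howard et al.\ \cite{Howard} developed the method much further.

For one process, this determines how large the supremum can be. For several processes the problem is harder, because they reach their suprema at different times. In \cite{Chen}, two maximal inequalities are combined by Bonferroni's inequality, which ignores the shared filtration. We ask which joint inequalities hold, and whether optional stopping still produces all of them.

In statistical terms, the question is how to merge anytime-valid $p$-values, which are the reciprocals of the suprema. For arbitrary $p$-values, admissible merging rules are described by Vovk, Wang and Wang \cite{VWW}, and Simes' test \cite{Simes} needs the correction $1+\frac12+\dots+\frac1K$ \cite{Hommel}. In a common filtration, Tavyrikov, Goeman and de Heide \cite{TGH} gave a simulated example in which some correction is still needed. The closest earlier work is \cite{Common}. With $\psi=\ln\ln K$, its Theorem 1.1 states that the optimal correction $\kappa_K$ satisfies
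\begin{equation}\label{known}
\psi+\ln\psi-\ln\ln\psi-\ln 2+o(1)\le\kappa_K\le\psi+2\ln\psi+1+o(1).
\end{equation}

Here we treat all increasing events of the suprema. We identify their worst-case probabilities exactly with the values of a deterministic selling problem. From this we obtain a union bound whose cost, for symmetric events, is logarithmic in the number of events. We also determine the second term of $\kappa_K$, which (\ref{known}) leaves open.

Section 2 states the optional stopping theorems, Section 3 gives the resulting maximal inequalities, and Section 4 concludes. The proofs are in the appendices.

We use the following notation. A \emph{system} is a vector $X=(X^1,\dots,X^K)$ of non-negative, right-continuous super-martingales with respect to one filtration $(\mathscr F_t)_{t\ge0}$, where $\mathscr F_0$ need not be trivial. Discrete-time processes are included as step functions. A system is \emph{finite} if it has a finite sample space and finitely many time steps. We write $X^*=(\sup_tX^1_t,\dots,\sup_tX^K_t)$, which is almost surely finite. Vectors are compared coordinatewise, and $y_{(1)}\ge\dots\ge y_{(K)}$ are the ordered coordinates of $y$. A function on $\RK$ is \emph{increasing} if it is Borel and non-decreasing in each coordinate. A set is increasing if its indicator $\I$ is, and \emph{symmetric} if it is invariant under permutations of the coordinates.

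\section{Optional Stopping Theorems}

A \emph{path} is a finite sequence $\y=(y_0,\dots,y_n)$ in $\RK$, read as the prices of $K$ assets. Let $\y^*$ be its coordinatewise maximum. A \emph{selling rule with inventory} $w\in\RK$ is a map $q$ from paths to $\RK$ such that $\sum_{t=0}^nq(y_0,\dots,y_t)\le w$ on every path. Its \emph{revenue} is
\[
R_q(\y)=\sum_{t=0}^n q(y_0,\dots,y_t)\cdot y_t .
\]
A selling rule never buys. It amounts to $K$ randomized stopping times: given the path, coordinate $i$ is stopped at time $t$ with probability $q_i(y_0,\dots,y_t)/w_i$.

For an increasing $f:\RK\to[0,\infty)$, put
\[
V_f(\mu)=\sup\{\E f(X^*):X\text{ is a system with }\E X_0\le\mu\}.
\]

\begin{theorem}\label{T1}
Let $f:\RK\to[0,\infty)$ be increasing, $c\ge0$ and $w\in\RK$. The following are equivalent.

(i) $\E f(X^*)\le c+w\cdot\E X_0$ for every system.

(ii) The same inequality holds for every finite system.

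(iii) Some selling rule $q$ with inventory $w$ satisfies $f(\y^*)\le c+R_q(\y)$ on every path.

\noindent Moreover, if $\mu\in(0,\infty)^K$ and $V_f(\mu)<\infty$, then $V_f(\mu)=c+w\cdot\mu$ for some such pair $(c,w)$.
\end{theorem}

The proof is in Appendix \ref{A1}. The rule is obtained by compactness. No measurability is claimed for it, and none is needed.

Pathwise counterparts of martingale inequalities, with unrestricted buying and selling, are due in general form to Beiglb\"ock and Nutz \cite{BN}. Theorem \ref{T1} says that stopping alone suffices for monotone inequalities. For $K=1$, it corresponds to the calibration theorem of Dawid et al.\ \cite{Dawid} and to the one-way trading problem of \cite{ElYaniv}.

For events, the constant $c$ can be removed. Write $V_A=V_{\I_A}$. Say that $w$ \emph{covers} $A$ if some selling rule with inventory $w$ earns at least $1$ on every path with $\y^*\in A$. By Theorem \ref{T1}, this means exactly that
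\begin{equation}\label{ville}
\Pr\{X^*\in A\}\le w\cdot\E X_0\qquad\text{for every system.}
\end{equation}

\begin{theorem}\label{T2}
For every increasing set $A$ and every $\mu\in(0,\infty)^K$,
\[
V_A(\mu)=1\wedge\inf\{w\cdot\mu:\ w\text{ covers }A\}.
\]
If $V_A(\mu)<1$, the infimum is attained. If in addition $A$ is symmetric and $\mu$ has equal coordinates, it is attained at a vector with equal coordinates.
\end{theorem}

The proof is in Appendix \ref{A2}.

As an example, let $A=\{y_1\vee y_2\ge2\}\cup\{y_1\wedge y_2\ge1\}$. Sell $\frac13$ of the first asset to reach $1$. Then sell another $\frac13$ of it if it reaches $2$, and $\frac23$ of the other asset if that one reaches $1$. Thus $(\frac23,\frac23)$ covers $A$. Fixed selling schedules for the separate assets would need a total inventory of $\frac32$. The gain comes from letting the sales of one asset depend on the history of the others.

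\section{Maximal Inequalities}

Bonferroni's inequality adds the vectors $w$ in (\ref{ville}). The next result replaces their sum by a weighted coordinatewise maximum and an exponentially damped remainder.

\begin{theorem}\label{T3}
Let $A_1,A_2,\dots$ be finitely or countably many increasing sets. Suppose that $w^j$ covers $A_j$, and let $L_j>0$. If the numbers
\[
w_i=\sup_jL_jw^j_i+\sum_j\frac{L_jw_i^j}{e^{L_j}-1},\qquad i=1,\dots,K,
\]
are finite, then $w$ covers $\bigcup_jA_j$.
\end{theorem}

The proof is in Appendix \ref{A3}. It reinvests revenue exponentially. The same idea underlies Garsia's lemma \cite{Garsia} and the winner-picking algorithm of Awerbuch et al.\ \cite{AAFL}.

Call $V_A(1,\dots,1)$ the \emph{level} of $A$. Let $\rho_J$ be the least number with the following property: for all $K$ and all $\alpha\in(0,1)$, every union of $J$ symmetric increasing sets of level at most $\alpha$ has level at most $\rho_J\alpha$.

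\begin{theorem}\label{T4}
(I) If $A_1,A_2,\dots$ are symmetric increasing sets of levels at most $\alpha_j\in(0,1)$, then for every $\delta>0$ their union has level at most
\[
\delta\Big(1+\sum_j\frac1{e^{\delta/\alpha_j}-1}\Big).
\]

(II) As $J\to\infty$,
\[
\ln J+\ln\ln J-o(1)\le\rho_J\le\ln J+\ln\ln J+1+o(1).
\]
\end{theorem}

The proof is in Appendix \ref{A4}.

For instance, infinitely many symmetric tests can be run at the non-summable levels $\delta/\ln(j^2+j+1)$, with overall level at most $2\delta$. One need not know why each test is valid. Symmetry cannot simply be dropped, as the sets $\{y_j\ge1/\alpha\}$ show. Neither can the common filtration: for arbitrary $p$-values, the tests used in Appendix \ref{A4} need a factor arbitrarily close to $J$ when $\alpha$ is small (see \cite{Hommel}).

Now let $\kappa_K$ be the least constant such that
\[
\Pr\Big\{\max_{1\le k\le K}kX^*_{(k)}\ge\gamma\Big\}\le\frac{\kappa_K}{\gamma}\sum_{i=1}^K\E X_0^i
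\]
for all systems and all $\gamma>0$. By Theorem \ref{T2} and scaling, the Simes set $\{\max_kky_{(k)}\ge K/\alpha\}$ has level exactly $1\wedge\kappa_K\alpha$.

\begin{theorem}\label{T5}
(I) For $\alpha\in(0,1)$, the Simes set is the union of all symmetric increasing sets of level at most $\alpha$.

(II) With $\psi=\ln\ln K$, as $K\to\infty$,
\[
\psi+\ln\psi-\ln\ln\psi-O(1)\le\kappa_K\le\psi+\ln\psi+3\ln\ln\psi+O(1).
\]
\end{theorem}

The proof is in Appendix \ref{A5}.

Statement (I) parallels a result of \cite{VWW} for arbitrary $p$-values. It shows that $\kappa_K$ is the exact cost of choosing a symmetric test after seeing the data. For fixed $K$, it therefore also caps the factor in Theorem \ref{T4}(II). In statement (II), the lower bound is already contained in (\ref{known}), and the upper bound is new.

These results apply directly to the processes of \cite{Chen}. Suppose that right-continuous processes $S^i$ and functions $\mathcal V^i$ start at zero and satisfy
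\[
\E\big[e^{s_i(S^i_t-S^i_u)}\mid\mathscr F_u\big]\le e^{\varphi_i(s_i)(\mathcal V^i_t-\mathcal V^i_u)},\qquad u\le t,
\]
in one filtration. Then the processes $\exp(s_iS^i_t-\varphi_i(s_i)\mathcal V^i_t)$ form a system. Hence, with probability at least $1-\alpha$ and simultaneously for all $k$, fewer than $k$ of the $S^i$ ever satisfy $s_iS_t^i\ge\varphi_i(s_i)\mathcal V_t^i+\ln(\kappa_KK/(k\alpha))$.

\section{Conclusion}

For non-negative super-martingales in a common filtration, stopping each process at its own randomized time yields the sharp bound for every non-negative increasing function of the suprema. This gives a union bound of optimal logarithmic cost for symmetric increasing events, and it determines the Simes correction to second order. The term of order $\ln\ln\psi$ in $\kappa_K$ and the constant term in $\rho_J$ remain undetermined.

\appendix

\section{Proof of Theorem \ref{T1}}\label{A1}

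Statement (i) contains (ii).

Assume (ii). Let $\Pi$ be a finite set of paths. Pad them with zero vectors to a common length, which changes neither maxima nor revenues. Let $Q$ be a probability on $\Pi$, and give the coordinate process $(y_t)$ its natural filtration. Let $Y^i$ be the Snell envelope of $(y^i_t)$ under $Q$, and let $\tau_i$ be an optimal stopping time. Then $Y$ is a finite system with $Y_t\ge y_t$, so
\[
\E_Qf(\y^*)\le\E_Qf(Y^*)\le c+w\cdot\E_QY_0=c+\E_Q\sum_iw_iy^i_{\tau_i}.
\]
Hence, for every $Q$, the rule that sells $w_i$ units of asset $i$ at time $\tau_i$ satisfies $\E_Q[c+R_q(\y)-f(\y^*)]\ge0$.

The selling rules restricted to prefixes of paths in $\Pi$ form a compact convex set of finite dimension, and $R_q$ is linear in $q$. By the minimax theorem, one such rule satisfies $f(\y^*)\le c+R_q(\y)$ for all $\y\in\Pi$. Extend it by zero to all other paths.

The set of all selling rules with inventory $w$ is closed in a product of compact intervals, and so is compact. Each path imposes a closed condition on $q$, and any finitely many of these conditions can be met together. This proves (iii).

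Assume (iii), and let $X$ be a system. Fix $\varepsilon>0$ and an integer $n$. At the times $t=k2^{-n}\le n$, let $\hat X^i_t$ be $n\wedge(1+\varepsilon)X^i_t$ rounded down to a multiple of $2^{-n}$. Since $\hat X$ takes finitely many values, the amounts $q_t$ sold along its path are adapted. The process
\[
\sum_{u<t}q_u\cdot X_u+\Big(w-\sum_{u<t}q_u\Big)\cdot X_t
\]
is a super-martingale whose last value is at least $\sum_tq_t\cdot X_t$. Therefore $\E f(\hat X^*)\le c+(1+\varepsilon)w\cdot\E X_0$. By right-continuity, almost surely $\hat X^*\ge X^*$ for all large $n$. Fatou's lemma, followed by $\varepsilon\downarrow0$, gives (i).

For the last assertion, define $U_f$ as $V_f$, but using finite systems only. Choosing between two systems by a coin tossed at time $0$ shows that $U_f$ is concave. It is non-negative and finite at the interior point $\mu$, so it has a supporting affine function there:
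\begin{equation}\label{support}
U_f(\nu)\le c+w\cdot\nu\quad\text{for all }\nu\ge0,\qquad U_f(\mu)=c+w\cdot\mu .
\end{equation}
Since $U_f\ge0$, we have $c\ge0$ and $w\ge0$. Thus (ii) holds, and (i) gives $V_f(\mu)\le c+w\cdot\mu=U_f(\mu)\le V_f(\mu)$. \qed

\section{Proof of Theorem \ref{T2}}\label{A2}

By (\ref{ville}), $V_A(\mu)$ is at most the stated expression. It remains to treat the case $v=V_A(\mu)<1$. Take $(c,w)$ from (\ref{support}) with $f=\I_A$, so that $v=U_f(\mu)=c+w\cdot\mu$. We show that $c=0$.

Let $X$ be a finite system with horizon $n$ and $\E X_0\le\mu$. Put $G=\{X^*\notin A\}$ and $p=1-\Pr(G)$, and let $X'$ be an independent copy of $X$. Define
\[
Y_t=X_t+\Pr(G\mid\mathscr F_t)\,\mu,\qquad Y_{n+1+t}=\I_GX'_t\qquad(0\le t\le n).
\]
This is a finite system, because $\E[Y_{n+1}\mid\mathscr F_n]\le\I_G\mu\le Y_n$. It satisfies $\E Y_0\le(2-p)\mu$ and $\Pr\{Y^*\in A\}\ge p+(1-p)p$. By (\ref{support}),
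\[
(2-p)p\le c+(2-p)\,w\cdot\mu .
\]
Letting $p\to v$ gives $(2-v)c\le c$, so $c=0$. Hence $w$ covers $A$ and $w\cdot\mu=v$. In the symmetric case, average (\ref{ville}) over the permutations of $w$. \qed

\section{Proof of Theorem \ref{T3}}\label{A3}

By (\ref{ville}) and monotone convergence, it suffices to consider finitely many sets. Scale the rule for $A_j$ so that it has inventory $L_jw^j$ and earns at least $L_j$ when $\y^*\in A_j$. Regard each trading step as taking place at a constant rate, at fixed prices, over an interval of auxiliary time. The revenue $R_j$ of rule $j$ is then continuous and non-decreasing.

Put $\varepsilon_j=1/(e^{L_j}-1)$ and $C_j=\varepsilon_je^{R_j}$. For each $j$, sell at $C_j$ times the rate of rule $j$. This earns $\int C_j\,dR_j=C_j-\varepsilon_j$, which is at least $1$ once $R_j\ge L_j$. Stop all sales when $\sum_j(C_j-\varepsilon_j)$ reaches $1$. Since $C_j$ is non-decreasing, the amount of asset $i$ sold up to any moment until then is at most
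\[
\sum_jC_jL_jw_i^j=\sum_j(C_j-\varepsilon_j)L_jw_i^j+\sum_j\varepsilon_jL_jw_i^j\le w_i .
\]
So the combined rule has inventory $w$ and earns $1$ whenever $\y^*\in\bigcup_jA_j$. \qed

\section{Proof of Theorem \ref{T4}}\label{A4}

By Theorem \ref{T2}, the constant vector $\alpha_j/K$ covers $A_j$. Theorem \ref{T3} with $L_j=\delta/\alpha_j$ gives (I). The choice $\delta=\alpha\ln(1+J\ln J)$ gives $\rho_J\le(1+1/\ln J)\ln(1+J\ln J)$ for $J\ge2$, which is the upper bound in (II).

For the lower bound we iterate a construction that resolves blocks of coordinates one at a time. Martingales of this kind, for a single threshold, appear in \cite{AS}. Fix an integer $n\ge2$ and define
\[
c_1=1,\qquad c_{j+1}=\frac{c_j}{1-(1-c_j/n)^n}.
\]
By induction, $c_j<c_{j+1}<n$.

\begin{lemma}\label{block}
For each $j$ there is a finite system with $n^{j-1}$ coordinates of equal initial means, summing to $1/c_j$, such that almost surely $kX^*_{(k)}\ge1$ for some $k\in\{1,n,\dots,n^{j-1}\}$.
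\end{lemma}

\begin{proof}
For $j=1$, take the constant $1$. Given the system for $j$, put $p=c_j/n$ and take $n$ blocks of $n^{j-1}$ coordinates. The coordinates of block $l$ start at $n^{-j}(1-p)^{l-1}$.

Treat the blocks in order, tossing for each a coin with success probability $p$. On failure, the current block drops to $0$ and the later blocks are multiplied by $1/(1-p)$. On success, the later blocks drop to $0$, the current block runs a copy of the system for $j$, and no further block is treated.

When its turn comes, each coordinate equals $n^{-j}=p/(c_jn^{j-1})$, so the super-martingale property holds. After a success, the conclusion holds by induction. If every toss fails, all $n^j$ coordinates have reached $n^{-j}$. The initial values sum to $(1-(1-p)^n)/(np)=1/c_{j+1}$. A random permutation at time $0$ equalizes their means.
\end{proof}

Let $H(c)=\int_1^ce^u\,du/u$. Since $H(c)\sim e^c/c$, we have $H^{-1}(u)=\ln u+\ln\ln u+o(1)$. If $c_j\le n/2$, then
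\[
c_{j+1}-c_j\ge c_j(1-c_j/n)^n\ge c_je^{-c_j-c_j^2/n}.
\]
As $e^u/u$ increases on $[1,\infty)$, it follows that
\begin{equation}\label{Hbound}
H(c_J)\ge(J-1)e^{-c_J^2/n}\qquad\text{whenever }c_J\le n/2 .
\end{equation}

Take $K=n^{J-1}$, $\alpha<1/c_J$, and the $J$ sets $\{ky_{(k)}\ge K/\alpha\}$ with $k=1,n,\dots,n^{J-1}$. Each has level at most $\alpha$: sell $\alpha/K$ units of every asset that reaches $K/(k\alpha)$. Multiply the system of Lemma \ref{block} by $K/\alpha$ and by the indicator of an independent time-$0$ event of probability $\alpha c_J$. Its initial means become $1$, and its suprema lie in the union with probability $\alpha c_J$. Hence $c_J\le\rho_J\le J$. Letting $n\to\infty$ in (\ref{Hbound}) gives $H(\rho_J)\ge J-1$, which is the lower bound. \qed

\section{Proof of Theorem \ref{T5}}\label{A5}

\subsection{Statement (I) and the lower bound}

The Simes set is the union of the sets $\{ky_{(k)}\ge K/\alpha\}$, each of level at most $\alpha$. Conversely, let $y$ belong to a symmetric increasing set $A$ of level at most $\alpha$, and put $\gamma=\max_kky_{(k)}$. Start all coordinates at $\gamma/K$, and set them to zero one by one in uniformly random order. When $k$ survive, give each survivor the value $\gamma/k$. This is a system with $X^*_{(k)}=\gamma/k\ge y_{(k)}$, so $X^*\in A$. Theorem \ref{T2} gives $1\le\alpha\gamma/K$, which proves (I).

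Next take $n=\lceil\psi^2\rceil$ and $J-1=\lfloor\ln K/\ln n\rfloor$. Lemma \ref{block}, with zero coordinates added, gives $\kappa_K\ge c_J$. For large $K$, either $c_J>2\psi$, or (\ref{Hbound}) gives $H(c_J)\ge e^{-4}(J-1)$. The lower bound follows in both cases.

\subsection{Reduction of the upper bound to a narrow range of prices}

An \emph{account} is a non-anticipating selling procedure that has never sold more units of any one asset than its current \emph{capital}. The capital is an initial amount plus the revenue booked so far. Sales may be booked below the true price, and accounts may be scaled and averaged.

Let $\nu(\xi)$ be the number of assets that have reached the price $\xi$. Apply the reinvestment of Appendix \ref{A3} to the rule that sells one unit of each asset at $\xi$. This gives an account with capital $e^{\xi\nu(\xi)}$. The following lemma lets one account serve many nearby prices, at only a constant cost.

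\begin{lemma}\label{window}
There is an absolute constant $c_0>0$ such that the following holds for all large $L$. Put $\eta=10\ln L$ and $h=c_0\eta^{-3}$. Let $2\le M\le L$ and
\[
(1-h)x\le x_1<\dots<x_M=x\le L^{-6}.
\]
Then some account with initial capital $1$ has capital at least $e^{L-3}$ as soon as $\max_jx_j\nu(x_j)\ge L$.
\end{lemma}

To deduce the upper bound, take $L=\psi+\ln\psi+3\ln\ln\psi$ and a geometric grid of prices with ratio $1+1/L$. If $k\y^*_{(k)}\ge L+1$, then some grid price $\xi\in[L/k,(L+1)/k]$ has $\xi\nu(\xi)\ge L$. So only the grid prices in $[L/K,L+1]$ matter.

Of these prices, $O(L\ln L)$ exceed $L^{-6}$, and each gets its own account. The rest are covered by $O(\ln K\,\ln^3L)$ groups of $\lfloor hL\rfloor$ consecutive grid prices, none above $L^{-6}$. Each group gets the account of Lemma \ref{window}. Scale every account to initial capital $2e^{3-L}$. The total initial capital is
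\[
\varepsilon=O(e^{-L}\ln K\,\ln^3L)=O(1/\psi).
\]

Run all the accounts, and stop when their total revenue reaches $1$, in the middle of a sale if necessary. This happens on every path with $\max_kk\y^*_{(k)}\ge L+1$. At most $1+\varepsilon$ units of each asset are sold. By (\ref{ville}) and scaling,
\[
\kappa_K\le(L+1)(1+\varepsilon)=L+O(1).
\]
It remains to prove Lemma \ref{window}.

\subsection{Construction of the account}

We sell at the price that currently leads after a random perturbation. This is the method of Hannan \cite{Hannan} and Kalai and Vempala \cite{KV}, used for pricing in \cite{BH}. The difficulty here is that the assets rise concurrently, so an asset already sold may later pass a higher leading price. We will show that the resulting loss is repaid by selling such assets again as the capital grows.

Fix a path on which $\max_jx_j\nu(x_j)$ reaches $L$. A \emph{move at height $j$} is the first passage of an asset to a price at least $x_j$. Number the moves $t=1,2,\dots$ in time order, listing simultaneous moves by increasing height and then by asset. Let $j_t$ be the height of move $t$, and put
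\[
a_t(j)=x_j\,\#\{s\le t:j_s=j\},\qquad\bar a_t=\max_ja_t(j).
\]
Let $T$ be the first $t$ with $\bar a_t\ge L$, and ignore later moves. At most $2L/x$ assets move, and $xT\le2L^2$.

In the rest of the proof, implied constants are absolute and do not depend on $c_0\le1$. The symbol $o(1)$ denotes a term bounded by a fixed power of $\eta$ times $O(1/L)$.

Let $Z_1,\dots,Z_M$ be independent with distribution function $F(z)=\exp(-e^{-\eta z})$. All expectations below are over $Z$. Put
\[
b_t(j)=a_t(j)+Z_j,\qquad B_t=\max_jb_t(j),
\]
and let $\ell_t$ be the almost surely unique maximizer. The event $\Omega_0=\{\max_j|Z_j|\le1\}$ has probability at least $1-2L^{-9}$. On it, $|B_t-\bar a_t|\le1$.

We need the following terms.
\begin{itemize}
\item Cut the sequence of moves of each asset between consecutive moves $s<t$ for which $\bar a_t-\bar a_s>3\eta$. The pieces are \emph{trips}. They do not depend on $Z$.
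\item Move $t$ is a \emph{trigger} if $\ell_t\le j_t$. It is a \emph{sale} if it, or an earlier move of its trip, is a trigger. Let $\phi_t$ be the indicator that $t$ is the first sale of its trip.
\item A \emph{link} is a pair $(s,t)$ of consecutive sales in one trip. It is \emph{open} at the times $u$ with $s\le u<t$. Let $m_u$ be $x$ times the number of links open at $u$. Then $m_u\le2L$ and $m_u\le m_{u-1}+x$.
\end{itemize}
Whether $t$ is a sale is known at move $t$. Open links are used only in the analysis.

We build two accounts, $\sigma=1,2$. Let $\E_1$ be the identity operator and let $\E_2=\E$. Start from $C_0=1$. For each $Z$, if move $t$ is a sale, raise the total amount sold of that asset to $C_{t-1}$, and book the sale at $x_{j_t}$. Write the amount sold at move $t$ as $g_tC_{t-1}$, and set
\[
C_t=C_{t-1}(1+x_{j_t}\E_\sigma g_t),\qquad r_t=\ln C_t .
\]
Thus each value of $Z$ keeps its own capital when $\sigma=1$, and the capital is pooled when $\sigma=2$. In both cases, averaging the sales over $Z$ gives an account with capital $\E C_t$.

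At the first sale ever of an asset, $g_t=1$. At a sale $t$ of an asset last sold at $s$,
\begin{equation}\label{gt}
g_t=1-e^{-(r_{t-1}-r_{s-1})}.
\end{equation}
For account $\sigma$, define
\[
\beta_\sigma=x_1\,\E\sum_{\text{links }(s,t)}g_t,\qquad
W_\sigma=\sum_{t=1}^T\E\big[m_{t-1}\,\E_\sigma(B_t-B_{t-1})\big].
\]
The quantity $\beta_\sigma$ measures the gain from repeated sales. We will bound the loss by $W_1+W_2$, and each $W_\sigma$ by $\beta_\sigma$.

\subsection{The revenue from first sales}

Let $\chi_t$ be the indicator of $\ell_t=j_t$, and put
\[
N_1=\#\Big\{t:\chi_t=1,\ b_t(j_t)-\max_{k\ne j_t}b_t(k)<m_t\Big\},\qquad
N_2=\#\{t:\chi_t=1,\ \phi_t=0\}.
\]

\begin{lemma}\label{count}
Almost surely, the following hold.

(a) For $u<v\le T$, at least $(B_v-B_u)/x$ distinct assets have a trigger in $(u,v]$.

(b) $B_T-B_0\le\sum_tx_{j_t}\phi_t+hx(N_1+2N_2)$.
\end{lemma}

\begin{proof}
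Let $m_t(k)$ be $x$ times the number of links $(s,s')$ open at $t$ with $j_s<k$. It is non-decreasing in $k$. Put
\[
\Psi_t=\max_k\,[\,b_t(k)+m_t(k)\,],
\]
so that $\Psi_0=B_0$ and $\Psi_T=B_T$. Consider the effect of move $t$, of height $j$, on the terms of this maximum.

If $t$ is not a sale, only term $j$ changes. Since $\ell_t>j$, it stays at most the unchanged term $\ell_t$. So $\Psi_t\le\Psi_{t-1}$.

If $t$ is a sale with $\phi_t=0$, a link from height $j-1$ closes and at most one link from height $j$ opens. Since $x_j\le x$, no term increases.

If $\phi_t=1$, term $j$ increases by $x_j$, higher terms increase by at most $x$, and lower terms do not change. So $\Psi_t-\Psi_{t-1}\le x\le x_j+hx$. If moreover $\chi_t=1$ and $t$ is not counted in $N_1$, then term $j$ attains $\Psi_t$, and so $\Psi_t-\Psi_{t-1}\le x_j$.

In particular, $B_T-B_0\le x\sum_t\phi_t$. This argument did not use the initial scores or the way the moves were cut into trips. Applying it to the moves in $(u,v]$, with one trip per asset, proves (a).

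Let $N_3=\#\{t:\phi_t=1,\ \chi_t=0\}$. The three cases give
\[
B_T-B_0\le\sum_tx_{j_t}\phi_t+hx(N_1+N_3).
\]
Since $B_t-B_{t-1}\le x_{j_t}\chi_t$, we also have
\[
B_T-B_0\le\sum_tx_{j_t}\phi_t+xN_2-x_1N_3 .
\]
The first bound proves (b) if $N_3\le2N_2$. The second proves it otherwise, since $x_1\ge x/2$.
\end{proof}

\begin{lemma}\label{ties}
$x\,\E(N_1+2N_2)\le O(\eta^2)(W_1+W_2)+o(1)$.
\end{lemma}

\begin{proof}
Fix $t$, and write $j=j_t$ and $z=\max_{k\ne j}b_t(k)-a_t(j)$. Then $\chi_t=1$ means $Z_j>z$. The event $D_t=\{\ell_{t-1}\ne j=\ell_t\}$ implies $z<Z_j<z+x$. Let $\Pr'$ and $\E'$ be conditional on $(Z_k)_{k\ne j}$. We will use
\begin{equation}\label{hazard}
F'(y)\le\eta(1-F(y)),\qquad F'(y)=\eta e^{-\eta y}F(y).
\end{equation}

\emph{Monotonicity.} Among the trips having a move in $[t,T]$, count those with a trigger before $t$ at a height below $j$. Let $m^-_t$ be $x$ times this count. Define $m^+_t$ in the same way with heights at least $j$. Then
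\[
m_t^\pm\le m_{t-1}\le m_t^-+m_t^+ .
\]
Raising $Z_j$ can change a leader $\ell_s$ only to $j$. Hence $m_t^-$ is non-increasing and $m_t^+$ is non-decreasing in $Z_j$. We write $m_t^\pm(y)$ for their values at $Z_j=y$.

\emph{Truncation.} Put $p=e^{\eta a_t(j)}/\sum_ke^{\eta a_t(k)}$. The variable $v=e^{-\eta Z_j}/p$ has density $pe^{-pv}$. Given $v$, the events $z<Z_j$ and $z<Z_j-x$ have probabilities $e^{-(1-p)v}$ and $\exp(-(1-p)ve^{\eta x})$. Define $z_0$ by $e^{-\eta z_0}=\eta p$. Integration gives $\E\chi_t=p$ and
\begin{equation}\label{trunc}
\begin{aligned}
\Pr\{\chi_t=1,\ Z_j\le z_0\}&\le e^{-\eta},\\
\Pr(D_t\cap\{Z_j\le z_0\})&\le(e^{\eta x}-1)\int_\eta^\infty ve^{-v}dv=O(xL^{-9}).
\end{aligned}
\end{equation}
For $y>z_0$, (\ref{hazard}) and monotonicity give
\begin{equation}\label{reverse}
F'(y)\le\eta^2pF(y),\qquad m_t^-(y)F(y)\le\E'm_{t-1}.
\end{equation}

\emph{The count $N_1$.} If $t$ is counted in $N_1$, then $0<Z_j-z<3\max(x,m_t^+,m_t^-)$. We bound the three possibilities separately.

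First, $\Pr'\{0<Z_j-z<3x\}\le3\eta x$.

Second, consider $\{0<Z_j-z<3m_t^+\}$. By Markov's inequality, the part where $m_t^+\ge1/(6\eta)$ has conditional probability at most $6\eta\,\E'[m_{t-1}\chi_t]$. Let $y$ be a value of $Z_j$ in the remaining part. Then $y-z<1/(2\eta)$, so (\ref{hazard}) gives $1-F(z)\le2(1-F(y))$. Therefore
\[
F(y)-F(z)\le\eta(y-z)(1-F(z))\le6\eta\,m_t^+(y)(1-F(y))\le6\eta\,\E'[m_{t-1}\chi_t].
\]
Taking the supremum over $y$, the whole event has conditional probability at most $12\eta\,\E'[m_{t-1}\chi_t]$.

Third, if $y>z\vee z_0$ and $y-z<3m_t^-(y)$, then (\ref{reverse}) gives
\[
F(y)-F(z\vee z_0)\le3\eta^2p\,\E'm_{t-1}.
\]
Take the supremum over $y$ again, use (\ref{trunc}), and sum over $t$. Since $xT\le2L^2$,
\begin{equation}\label{N1}
x\,\E N_1\le12\eta\sum_tx\,\E[m_{t-1}\chi_t]+3\eta^2\sum_tx\,\E\chi_t\,\E m_{t-1}+o(1).
\end{equation}

\emph{The count $N_2$.} Let $u$ be counted in $N_2$. Its trip has an earlier trigger $s$, and $\ell_s\le j_s<j_u=\ell_u$. So the leader changes to $j_u$ at some $t\in(s,u]$, and necessarily $j_t=j_u$. At that time, $D_t$ occurs and the trip is counted in $m_t^-$. A trip passes each height at most once, so
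\[
xN_2\le\sum_tm_t^-\I_{D_t}.
\]
By (\ref{reverse}), $m_t^-(y)F'(y)\le\eta^2p\,\E'm_{t-1}$ for $y>z_0$. Integrate over $z<y<z+x$, and use (\ref{trunc}) with $m_t^-\le2L$ for the part $y\le z_0$. This gives
\begin{equation}\label{N2}
x\,\E N_2\le\eta^2\sum_tx\,\E\chi_t\,\E m_{t-1}+o(1).
\end{equation}

Finally, $x\chi_t\le2(B_t-B_{t-1})+x\I_{D_t}$ and $\Pr(D_t)\le\eta x$. Hence the two sums in (\ref{N1}) are at most $2W_1+o(1)$ and $2W_2+o(1)$, respectively. Together with (\ref{N2}), this proves the lemma.
\end{proof}

\subsection{The revenue from repeated sales}

\begin{lemma}\label{capital}
For each of the accounts $\sigma=1,2$,
\[
\E r_T\ge\E\sum_tx_{j_t}\phi_t+\beta_\sigma-o(1),\qquad W_\sigma\le O(\eta)\beta_\sigma+o(1).
\]
\end{lemma}

\begin{proof}
Suppose that $\bar a_v-\bar a_u\ge8$. On $\Omega_0$, Lemma \ref{count}(a) gives at least $6/x$ assets with a sale in $(u,v]$. At least $C_u$ units of each have been sold by time $v$, at prices at least $x_1$. Hence, on $\Omega_0$,
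\[
C_v\ge6(1-h)\,\E_\sigma[\I_{\Omega_0}]\,C_u\ge eC_u .
\]
Since $\bar a$ has steps at most $1$, it follows that $r_v-r_u\ge\lfloor(\bar a_v-\bar a_u)/9\rfloor$ on $\Omega_0$ for all $u\le v$.

Two trips of one asset are separated by an increase of $\bar a$ exceeding $30\ln L$. By (\ref{gt}), every first sale of a trip therefore has $g_t\ge1-L^{-3}$ on $\Omega_0$. Also
\begin{equation}\label{dr}
r_t-r_{t-1}\ge(1-x)\,x_{j_t}\E_\sigma g_t .
\end{equation}
Every sale either is a first sale or ends a link. Summing (\ref{dr}) thus proves the first assertion, with error at most $xT(x+L^{-3}+2L^{-9})$.

For the second assertion, observe that
\[
W_\sigma=x\,\E\sum_{\text{links }(s,t)}\E_\sigma(B_t-B_s).
\]
Call a link \emph{slow} if $r_{t-1}-r_{s-1}\ge1$, and \emph{fast} otherwise. By (\ref{gt}), a slow link has $g_t\ge\frac12$, and a fast link has $r_{t-1}-r_{s-1}\le2g_t$.

Every link has $B_t-B_s\le3\eta+2$ on $\Omega_0$, and $B_t-B_s\le L+1$ always. So the slow links contribute at most $O(\eta)\beta_\sigma+o(1)$.

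Join the sales into maximal chains of fast links, called \emph{runs}; a single sale may be a run. Each run $R$ occupies the time interval $[s_R,t_R]$ from its first to its last sale. Let $\tilde Z=Z$ if $\sigma=1$, and let $\tilde Z$ be an independent copy of $Z$ if $\sigma=2$. Use tildes for the objects built from $\tilde Z$. The fast links contribute
\begin{align*}
x\,\E\sum_R(\tilde B_{t_R}-\tilde B_{s_R})
&\le x^2\,\E\,\#\{(R,\tilde R):\text{their intervals meet}\}\\
&\le2x^2\,\E\,\#\{(R,\tilde R):s_{\tilde R}\in[s_R,t_R]\}\\
&=2x\,\E\sum_R\sum_{u=s_R}^{t_R}x\,\E_\sigma\theta_u ,
\end{align*}
where $\theta_u$ indicates that a run starts at $u$. The first inequality is Lemma \ref{count}(a), and the second uses the exchangeability of $(Z,\tilde Z)$.

A run starts at the first sale of a trip or at the end of a slow link, so $\theta_u\le2g_u+\I_{\Omega_0^c}$. By (\ref{dr}),
\[
x\,\E_\sigma\theta_u\le4(r_u-r_{u-1})+x\,\E_\sigma\I_{\Omega_0^c}.
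\]
Use this for $u<t_R$, and use $\theta_u\le1$ for $u=t_R$. The difference $r_{t_R-1}-r_{s_R-1}$ is at most twice the sum of $g_t$ over the links of $R$. So the fast links contribute at most
\[
O(\beta_\sigma)+2x^2T+2(xT)^2\Pr(\Omega_0^c)=O(\beta_\sigma)+o(1).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{window}}

Lemmas \ref{ties} and \ref{capital} give
\[
hx\,\E(N_1+2N_2)\le O(h\eta^3)(\beta_1+\beta_2)+o(1)\le\tfrac12(\beta_1+\beta_2)+o(1),
\]
once $c_0$ is a sufficiently small absolute constant. Write $r_T^{(\sigma)}$ for the final log-capital of account $\sigma$. By Lemma \ref{count}(b) and the first assertion of Lemma \ref{capital},
\[
\tfrac12\,\E\big[r_T^{(1)}+r_T^{(2)}\big]\ge\E(B_T-B_0)-o(1)\ge L-2-o(1).
\]
By Jensen's inequality, the average of the two accounts has capital at least $e^{L-3}$ at move $T$, for all large $L$. This proves Lemma \ref{window}, and with it Theorem \ref{T5}. \qed

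\end{document}
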